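# Exact intermediate efficiency of symmetric goodness-of-fit tests in multinomial distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the intermediate asymptotic relative efficiency of two symmetric tests of uniformity when the number of cells grows with the sample size. The result holds for all alternatives that approach the hypothesis uniformly and more slowly than Pitman alternatives. It needs no large deviation hypothesis, and it covers every pair of power divergence tests with parameters greater than $-1$, in very sparse, sparse and dense models. The main tool is a variational formula for the null tail of a symmetric statistic. As applications we close the gaps left open by Mirakhmedov (2022a), and we find a phase transition, caused by empty cells, in the efficiency of the Freeman–Tukey test.

**Keywords.** Intermediate efficiency, multinomial distribution, power divergence statistics, moderate deviations, phase transition.

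**MSC (2020):** 62G10, 62G20, 60F10

## 1. Introduction

Suppose that $n$ observations fall independently into $N$ cells with probabilities $P=(p_1,\dots,p_N)$, producing frequencies $\eta_1,\dots,\eta_N$. Throughout, $n,N\to\infty$, $n^2/N\to\infty$ and $\lambda=n/N\to\lambda_0\in[0,\infty]$. The model is *very sparse* if $\lambda_0=0$, *sparse* if $0<\lambda_0<\infty$, and *dense* if $\lambda_0=\infty$. The hypothesis $H_0:p_m\equiv1/N$ is tested against alternatives with

$$\max_m|Np_m-1|\to0,\qquad \varepsilon=\varepsilon(P)=\frac1N\sum_{m=1}^N(Np_m-1)^2. \tag{1.1}$$

An *$h$-test* uses the statistic $S_n^h=\sum_m h(\eta_m)$. It rejects above a critical value, accepts below it, and may randomize at it. The power divergence statistics (PDS) of Cressie and Read (1984) correspond to $h(x)=\lambda\phi_d(x/\lambda)$, $d>-1$, where

$$\phi_d(v)=\frac{2\,[v^{d+1}-(d+1)v+d]}{d(d+1)}\quad(d\ne0),\qquad \phi_0(v)=2(v\log v-v+1).$$

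The values $d=1,0,-1/2$ give the chi-square statistic $\chi_n^2$, the log-likelihood ratio statistic $\Lambda_n$ and the Freeman–Tukey statistic.

We consider the whole range

$$\nabla=n\varepsilon/\sqrt N\to\infty. \tag{1.2}$$

Here tests are compared through the intermediate asymptotic relative efficiency (IARE) of Kallenberg (1983); see also Inglot et al. (2019). This is the limiting ratio of the sample sizes that give the same vanishing level and the same non-degenerate power.

The closest earlier result is Theorem 2.1 of Mirakhmedov (2022a). For $N(n)$ regularly varying of index $q$, it gives the IARE of an $h$-test with respect to a $\psi$-test as

$$\lim\big(2\tau_n\rho_h^2/\rho_\psi^2\big)^{1/(2-q)}, \tag{1.3}$$

where $\rho_h$ is the limiting null correlation of $S_n^h$ with $\chi_n^2$. That theorem *assumes* that the standardized $\psi$-statistic has the Gaussian tail exponent $y^2/2$ and that the standardized $h$-statistic has an exponent $\tau_ny^2$. It also requires $\lambda\max_m(Np_m-1)^2\to0$. The tail assumptions could be verified only in parts of the range, and open cases are listed there for all three models. One of them is $c_1n^{-1/3}\le\varepsilon\le c_2n^{-1/3}\log^{2/3}n$ for the chi-square test in sparse models.

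Zones of Gaussian behaviour were obtained by Kallenberg (1985), Ivchenko and Mirakhmedov (1995), Mirakhmedov (2022b) and Yu and Miao (2025). Huang and Meyn (2013) and Gupta and Price (2022) found sharp error exponents for several particular tests, and showed that an overloaded cell can spoil the chi-square test. Kolodzei (2005) studied large deviations without Cramér's condition. Bahadur efficiency, for alternatives that do not approach $H_0$, was treated by Quine and Robinson (1985) and Harremoës and Vajda (2010).

We remove both tail assumptions behind (1.3), as well as the extra restriction on the alternatives. The tail exponent is computed for kernels $h$ of polynomial growth when $\lambda_0<\infty$, and for general divergence kernels when $\lambda_0=\infty$. The resulting efficiency theorem applies also when neither statistic has a Gaussian tail, in which case (1.3) has to be replaced by a different equation.

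Section 2 states the results. Section 3 contains the proofs and is followed by a conclusion.

## 2. Main Results

Let $\pi_\mu$ be the Poisson law with mean $\mu$, let $\xi$ have law $\pi_\lambda$, and put $\Delta h(x)=h(x+1)-h(x)$. Probabilities under $H_0$ are written $P_0$. The symbols $C,c_1$ denote positive constants that may change from line to line. Set

$$r=\lambda^{-1}\operatorname{cov}(h(\xi),\xi),\qquad g(x)=h(x)-Eh(\xi)-r(x-\lambda),\qquad \sigma^2=Eg^2(\xi),$$

$$\rho(h,\lambda)=\operatorname{corr}\big(g(\xi),(\xi-\lambda)^2-\xi\big),\qquad R_n=\sum_m g(\eta_m)=S_n^h-NEh(\xi).$$

We call $h$ *admissible* in either of the following cases.

**(A)** $\lambda_0<\infty$, $h$ is a fixed function of at most polynomial growth, and $m_h=\sum_x\Delta^2h(x)\pi_{\lambda_0}(x)>0$.

**(B)** $\lambda_0=\infty$ and $h(x)=\lambda\phi(x/\lambda)$. Here $\phi$ is continuous and convex on $[0,\infty)$ and $C^2$ near $1$, with $\phi(1)=\phi'(1)=0$, $\phi''(1)=2$, and $\phi(1+2u)\le C\phi(1+u)$ for $u\ge0$.

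Under (A), $h$ is *light* if $h(x)\le Cx\log x$ for $x\ge2$. It has *index $p$* if it is regularly varying with index $p>1$. An admissible kernel is *regular* if it is light, has an index, or satisfies (B).

Every PDS is regular. Indeed, for $\lambda_0<\infty$ the test is unchanged if we use $h(x)=\operatorname{sgn}(d)x^{1+d}$, or $x\log x$ for $d=0$. This kernel is light for $d\le0$ and has index $1+d$ for $d>0$. Under (A), count statistics are light.

Define the *shift* by

$$t_h(n,\varepsilon)=\tfrac12m_hn\lambda\varepsilon\ \text{ under (A)},\qquad t_h(n,\varepsilon)=n\varepsilon\ \text{ under (B)}.$$

**Proposition 2.1.** Let $h$ be admissible. Then $\sigma\asymp\min(1,\lambda)$ and $\rho(h,\lambda)\to\rho_h\in(0,1]$, with $\rho_h=1$ if $\lambda_0\in\{0,\infty\}$. Moreover $t_h(n,\varepsilon)\sim n\varepsilon\sigma\rho_h/\sqrt2$, and under alternatives (1.1)

$$R_n=t_h(n,\varepsilon)(1+o(1))+O_p\big(\sigma\sqrt{N+n\varepsilon}\big).$$

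In particular, (1.2) implies $R_n/t_h(n,\varepsilon)\to1$ in probability. □

A large value of $R_n$ can come from small changes in all cells or from large changes in a few. We attach a cost to each mechanism. Put $H(y)=y-\log(1+y)$. Under (A), let

$$G(t)=\frac{t^2}{2N\sigma^2},\qquad c(x)=-\log\pi_\lambda(x),$$

$$K(t)=\inf\Big\{\sum_j c(x_j):\ x_j\in\{1,2,\dots\},\ \sum_j g(x_j)\ge t\Big\}.$$

Under (B), let

$$G(t)=\frac N2H\Big(\frac tN\Big),\qquad c(x)=\frac\lambda2\phi_0\Big(\frac x\lambda\Big),$$

$$K(t)=\inf\Big\{\sum_j c(x_j):\ x_j\in[0,\infty),\ \sum_j h(x_j)\ge t\Big\}.$$

The infima run over finite, possibly empty, families. We call the minimized sum the *cost* of a family and the constrained sum its *gain*. Finally, put

$$J(t)=\inf_{0\le s\le t}\{G(t-s)+K(s)\},\qquad L_h(n,\varepsilon)=J\big(t_h(n,\varepsilon)\big). \tag{2.1}$$

The next two lemmas evaluate (2.1). For $p>1$ let

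$$\Theta_p(b)=\min_{0\le v\le1}\{(1-v)^2+bv^{1/p}\},\qquad \Theta_p(\infty)=1.$$

This function describes the transition zone for sums of independent Weibull-like variables; see Nagaev (1969) and Brosset et al. (2020). It is continuous, and $\Theta_p(b)\sim b$ as $b\to0$. Maximizing $(2-v)v^{1-1/p}$ shows that

$$\Theta_p(b)=1\iff b\ge\frac{2p}{2p-1}\Big(\frac{2p-2}{2p-1}\Big)^{1-1/p}. \tag{2.2}$$

**Lemma 2.1.** Assume (A) and $\sigma\sqrt N\ll t\ll\sigma n$. If $h$ is light, then eventually $J(t)=G(t)$. If $h$ has index $p$ and $u=\min\{x:h(x)\ge t\}$, then

$$K(t)\sim u\log(u/\lambda),\qquad J(t)\sim G(t)\,\Theta_p\big(K(t)/G(t)\big).\qquad\square$$

Under (B) we have $K(t)=\frac\lambda2\,\omega(t/\lambda)$, where

$$\omega(s)=\inf\Big\{\sum_j\phi_0(v_j):\ \sum_j\phi(v_j)\ge s\Big\}.$$

Consequently

$$L_h(n,\varepsilon)=\tfrac12\inf_{0\le v\le1}\big\{NH((1-v)\lambda\varepsilon)+\lambda\,\omega(vN\varepsilon)\big\}. \tag{2.3}$$

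We write $\omega_d$ for $\omega$ when $\phi=\phi_d$. Clearly $\omega_0(s)=s$.

**Lemma 2.2.** (i) Under (B), $\omega$ is nondecreasing and subadditive, $\omega(s)\le s$, and $\omega((1+\delta)s)\le(1+C\delta)\omega(s)$ for $0<\delta\le1$. For each $A>1$ there is $A'>1$ such that $\omega(As)\ge A'\omega(s)$ for all $s$.

(ii) If $d>0$, then $\omega_d(s)=\phi_0(v)$, where $v\ge1$ solves $\phi_d(v)=s$.

(iii) If $-1<d<0$, then $\omega_d(s)=2j+\phi_0(v)$, where $j=\lfloor(1+d)s/2\rfloor$ and $v\in(0,1]$ solves $\phi_d(v)=s-2j/(1+d)$. In particular $0\le\omega_d(s)-(1+d)s\le2$. □

The optimal family in (iii) consists of $j$ empty cells and one partly depleted cell. A similar saturation effect for truncated independent variables appears in Klein et al. (2020).

### 2.1. IARE of two h-tests

The first theorem replaces the tail assumptions behind (1.3).

**Theorem 2.1.** Let $h$ be admissible and $\sigma\sqrt N\ll t\ll\sigma n$. For every $\delta\in(0,1)$, eventually

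$$(1-\delta)J((1-\delta)t)\le-\log P_0\{R_n\ge t\}\le(1+\delta)J((1+\delta)t).$$

If $h$ is regular, then $-\log P_0\{R_n\ge t\}\sim J(t)$. □

Following Quine and Robinson (1985) and Mirakhmedov (2022a), we now let a sample of size $k$ be grouped into $N(k)$ cells. We assume that $N(k)\to\infty$ is regularly varying of index $q\in[0,2)$ and that $k/N(k)\to\lambda_0$.

Let $\varepsilon_n\to0$ with $n\varepsilon_n/\sqrt{N(n)}\to\infty$. The $n$-th alternative is represented on $N(k)$ cells by a vector $P_{n,k}$. We assume that, as $n,k\to\infty$, these vectors satisfy (1.1) and $\varepsilon(P_{n,k})\sim\varepsilon_n$. An example is the density $1+\sqrt{\varepsilon_n}\,f$ on $[0,1]$, grouped into equal intervals, where $f$ is bounded, $\int f=0$ and $\int f^2=1$.

**Definition 2.1.** Take $h$-tests with sample size $n$ whose powers at $P_{n,n}$ stay away from $0$ and $1$, and let $\alpha_n$ be their sizes. Let $k_n$ be the least integer such that, for every $k\ge k_n$, the $\psi$-test of size $\alpha_n$ with sample size $k$ has at least the same power at $P_{n,k}$. The IARE is $e(h,\psi)=\lim k_n/n\in[0,\infty]$, when this limit exists. □

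Our main result is the following.

**Theorem 2.2.** Let $h$ and $\psi$ be admissible.

(i) The number $k_n$ is eventually finite and tends to infinity. Fix $\delta\in(0,1)$ and put $L_h^\pm(k)=(1\pm\delta)L_h(k,(1\pm\delta)\varepsilon_n)$. Then eventually

$$\max\{L_h^-(n),L_\psi^-(k_n-1)\}\le-\log\alpha_n\le\min\{L_h^+(n),L_\psi^+(k_n)\}.$$

(ii) If $h$ and $\psi$ are regular, then

$$L_\psi(k_n,\varepsilon_n)\sim L_h(n,\varepsilon_n)\sim-\log\alpha_n. \tag{2.4}$$

Every sequence $k_n^*\to\infty$ that satisfies (2.4) in place of $k_n$ obeys $k_n^*\sim k_n$. If

$$f(x)=\lim_{n\to\infty}\frac{L_\psi(\lfloor xn\rfloor,\varepsilon_n)}{L_h(n,\varepsilon_n)}\in[0,\infty]$$

exists for all $x>0$, then $e(h,\psi)=\inf\{x>0:f(x)\ge1\}$, with $\inf\emptyset=\infty$. □

### 2.2. Explicit values of the IARE

The limits assumed below always exist along subsequences.

*Sparse and very sparse models.* For a kernel $h$ with an index, let $G_h$ and $K_h$ be the values of $G$ and $K$ at $t_h(n,\varepsilon_n)$, and let $b_h=\lim K_h/G_h$. Here $G_h\sim\rho_h^2n\lambda\varepsilon_n^2/4$, and $K_h$ is given by Lemma 2.1. For a light kernel put $b_h=\infty$, so that the corresponding factor $\Theta$ below equals $1$.

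**Theorem 2.3.** Let $\lambda_0<\infty$ and let $h,\psi$ be regular, with indices $p,p'$ if they are not light.

(i) If $b_h,b_\psi>0$, then $e(h,\psi)=w^{1/(2-q)}$, where $w$ is the unique positive root of

$$\rho_\psi^2\,w\,\Theta_{p'}\big(b_\psi w^{1/p'-1}\big)=\rho_h^2\,\Theta_p(b_h). \tag{2.5}$$

(ii) If $b_h=0<b_\psi$, then $e(h,\psi)=0$. If $b_\psi=0<b_h$, then $e(h,\psi)=\infty$.

(iii) If $b_h=b_\psi=0$, then $e(h,\psi)=\lim(K_h/K_\psi)^{p'/(2-q)}$ whenever this limit exists. It equals $0$ if $p>p'$ and $\infty$ if $p<p'$. □

**Remark 2.1.** For $b_\psi=\infty$, equation (2.5) has the form (1.3), with $2\tau_n$ replaced by $\Theta_p(b_h)$. For a PDS with $d>0$, the transition occurs at

$$\varepsilon_n\asymp(n\lambda)^{-d/(1+2d)}(\log n)^{(1+d)/(1+2d)}.$$

No condition such as $n\lambda^3\to\infty$ is needed.

Theorem 2.3(B) of Mirakhmedov (2022a, arXiv version) needs an additional restriction when $1/2\le d<1$. For $N\sim n^{1.05}$, $\varepsilon_n=n^{-0.3}$ and $d=1/2$, it assigns efficiency $1$ to the chi-square test, whereas (ii) gives $0$.

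*Dense models.* Put $a_n=\lambda\varepsilon_n$ and $s_n=N\varepsilon_n$, and suppose that $a_n\to a$ and $s_n\to s$ in $[0,\infty]$. The alternatives allowed in (1.3) all have $a=0$.

**Theorem 2.4.** Assume (B) and let $\tau=\lim 2L_h(n,\varepsilon_n)/(NH(a_n))$. Then $\tau\le1$, and $e=e(h,\Lambda_n)\in[0,1]$ is determined by

$$e^{2-q}=\tau\ \ (a=0),\qquad e^qH(ae^{1-q})=\tau H(a)\ \ (0<a<\infty),\qquad e=\tau\ \ (a=\infty).$$

For the PDS with parameter $d\ne0$, the value of $\tau$ is as follows.

(i) $\tau=1$ in each of three cases: $s=0$; $a=0$ and $s<\infty$; $d<0$ and $a<(1+d)/|d|$.

(ii) If $0<s<\infty$ and $0<a<\infty$, then

$$\tau=\frac1{H(a)}\min_{0\le v\le1}\Big\{H((1-v)a)+\frac as\,\omega_d(vs)\Big\}.$$

If $0<s<\infty$ and $a=\infty$, then $\tau=\omega_d(s)/s$.

(iii) If $s=\infty$ and $d>0$, then $\tau=\Theta_{1+d}(b)$, where $b=\lim\lambda\omega_d(s_n)/(NH(a_n))$. In particular $\tau=0$ if $a>0$.

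(iv) If $s=\infty$, $d<0$ and $a\ge(1+d)/|d|$, then

$$\tau=\frac{(1+d)(1+a)+\log|d|}{H(a)},$$

which is to be read as $1+d$ for $a=\infty$. □

Thus, in dense models, no test of type (B) is more efficient than the log-likelihood ratio test anywhere in the intermediate range. When $s=\infty$, the Freeman–Tukey test is fully efficient exactly for $a\le1$, and it has efficiency $1/2$ for $a=\infty$.

*The chi-square test.* The next statement covers the three models together.

**Corollary 2.1.** (i) Let $N^2/n\to\infty$ and $n\lambda\varepsilon_n^3/\log^2(N^2/n)\to\kappa\in[0,\infty]$. Then

$$e(\chi_n^2,\Lambda_n)=\left(\rho_\Lambda^{-2}\,\Theta_2\Big(\frac4{3\sqrt\kappa}\Big)\right)^{1/(2-q)}.$$

This equals $\rho_\Lambda^{-2/(2-q)}$ if and only if $\kappa\le3/2$, and it equals $0$ if and only if $\kappa=\infty$.

(ii) Let $N^2/n\to0$ and $N\varepsilon_n\to s$. Then

$$e(\chi_n^2,\Lambda_n)=\frac2s\Big[(1+\sqrt s)\log(1+\sqrt s)-\sqrt s\Big],$$

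with the values $1$ at $s=0$ and $0$ at $s=\infty$. □

## 3. Proofs

We prove Proposition 2.1 and the theorems first. The proofs of Lemmas 2.1 and 2.2, which do not use the theorems, come last. Subsequences are extracted without change of notation.

Put $z=x$ under (A) and $z=(x-\lambda)/\sqrt\lambda$ under (B). There is $\nu\ge2$ such that

$$|g(x)|\le C(1+|z|)^\nu,\qquad c(x)\ge c_1|z|\quad\text{for }|z|\ge1. \tag{3.1}$$

Under (A), this holds because $r=E\Delta h(\xi)$ is bounded and, uniformly for bounded $\lambda$,

$$c(x)\ge\max\{1,\log(1/\lambda)\}\ \ (x\ge1),\qquad c(x)\sim x\log(x/\lambda)\ \ (x\to\infty). \tag{3.2}$$

Under (B), the assumptions on $\phi$ give $0\le h(x)\le C(z^2+|z|^\nu)$, while $c(x)\ge c_1\min(z^2,|z|)$. Also $h(x)\to z^2$ locally uniformly in $z$. The standardized Poisson variable converges to the normal law with all its moments. Hence, under (B),

$$Eh(\xi)\to1,\qquad r\sqrt\lambda\to0,\qquad\sigma^2\to2,\qquad g(x)\to z^2-1\ \text{ locally uniformly}, \tag{3.3}$$

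and (3.1) follows.

The next proposition is the classical device of comparing a proper part of the cells with independent Poisson variables; cf. Morris (1975).

**Proposition 3.1.** Let $\xi_m$ be independent with laws $\pi_{np_m}$. Let $A$ be a set of cells with $w=\sum_{m\notin A}p_m>0$. For $\mathbf x=(x_m)_{m\in A}$ put $D=\sum_{m\in A}(x_m-np_m)$. Then

$$P\{\eta_A=\mathbf x\}\le Cw^{-1/2}P\{\xi_A=\mathbf x\}, \tag{3.4}$$

$$P\{\eta_A=\mathbf x\}\ge\tfrac12e^{-D^2/(nw)}P\{\xi_A=\mathbf x\}\qquad\text{if }D<nw. \tag{3.5}$$

If $\max p_m\le1/3$, then for every function $f$

$$E\Big(\sum_m\big(f(\eta_m)-Ef(\xi_m)\big)\Big)^2\le C\sum_m\operatorname{Var}f(\xi_m). \tag{3.6}$$

**Proof.** The ratio of the two probabilities is $\pi_{nw}(nw-D)/\pi_n(n)$. Stirling's formula gives $\sup_j\pi_\mu(j)\le C\mu^{-1/2}$ and $\pi_n(n)\le(2\pi n)^{-1/2}$. For $j\ge1$ it also gives

$$\pi_\mu(j)\ge\frac{e^{-(j\log(j/\mu)-j+\mu)}}{e\sqrt j}\ge\frac{e^{-(j-\mu)^2/\mu}}{e\sqrt j}.$$

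Since $nw-D\le n$, this proves (3.4) and (3.5). For (3.6), divide the cells into two sets, each of probability at most $2/3$, and apply (3.4) to each. □

**Proof of Proposition 2.1.** Let $\zeta$ have law $\pi_\mu$, where $\mu=\lambda(1+y)$ and $y\to0$. Put $F(\mu)=Eg(\zeta)$. Then

$$F(\lambda)=F'(\lambda)=0,\qquad F''(\mu)=E\Delta^2h(\zeta),\qquad \rho(h,\lambda)=\frac{\lambda F''(\lambda)}{\sqrt2\,\sigma}.$$

Assume (A). By continuity, $F''(\mu)\to m_h$, so $\rho\le1$ implies $\sigma\ge c_1\lambda$. Since $g$ is the residual of the best affine approximation to $h$,

$$\sigma^2\le E\big(h(\xi)-h(0)-\xi\Delta h(0)\big)^2=\tfrac12\lambda^2(\Delta^2h(0))^2+O(\lambda^3).$$

Thus $\sigma\asymp\lambda$, and $\rho\to1$ if $\lambda_0=0$. If $\lambda_0>0$, then $\rho$ converges by continuity. Finally $\pi_\mu(x)\le C2^x\pi_\lambda(x)$. Separating $x\le1$ from $x\ge2$, we get $Eg^2(\zeta)\le C(\sigma^2+\lambda^2)\le C\sigma^2$.

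Assume (B). For fixed small $\gamma>0$, the event $|\zeta/\lambda-1|>\gamma$ has probability at most $e^{-c_1\lambda}$. By polynomial growth, its contributions to $E\Delta^2h(\zeta)$ and $E(\Delta h(\zeta))^2$ are exponentially small. Off this event, $\lambda\Delta^2h(\zeta)=\phi''(v)$ for some $v$ with $|v-1|\le2\gamma$, and $|\Delta h(\zeta)|\le C(|\zeta-\lambda|+1)/\lambda$. Hence $\lambda F''(\mu)\to2$ and $\rho\to1$. The inequality $\operatorname{Var}g(\zeta)\le\mu E(\Delta g(\zeta))^2$ for Poisson variables (Klaassen, 1985), together with (3.3), gives $\operatorname{Var}g(\zeta)\le C(1+\lambda y^2)$.

In both cases, uniformly as $y\to0$,

$$Eg(\zeta)=(1+o(1))\frac{\lambda\sigma\rho_h}{\sqrt2}\,y^2,\qquad \operatorname{Var}g(\zeta)\le C\sigma^2(1+\lambda y^2). \tag{3.7}$$

Sum over the cells and apply (3.6). □

We record two consequences of the bounds above. A family of cost $Y$ has gain at most $C(Y+Y^\nu)$, and $\sigma\sqrt N\to\infty$. Therefore

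$$J(t)\ge\min\{G(t/2),K(t/2)\}\to\infty\ \text{ if } t\gg\sigma\sqrt N,\qquad J(t)\le G(t)\le\frac{Ct^2}{N\sigma^2}. \tag{3.8}$$

Let $\Gamma(\theta)=\sigma^2\theta^2/2$ under (A), and $\Gamma(\theta)=-\theta-\frac12\log(1-2\theta)$, $\theta<1/2$, under (B). In both cases $G$ is the Legendre transform of $N\Gamma$.

**Proposition 3.2.** Fix $\beta\in(0,1)$. Let $\theta_n>0$ tend to zero or, under (B), be any convergent sequence in $(0,1/2)$. There is $B_n\to\infty$ with the following property. Put

$$T=\{x:|z|\le B_n\},\qquad Z(\theta)=E[e^{\theta g(\xi)};\xi\in T],$$

and let $E^\theta$ refer to the law $Z(\theta)^{-1}e^{\theta g}\mathbf 1_T\,\pi_\lambda$. Uniformly in $0\le\theta\le\beta\theta_n$,

$$\log Z(\theta)=\Gamma(\theta)+o(\sigma^2\theta_n^2),\qquad E[e^{\beta c(\xi)};\xi\notin T]=o(\sigma^2\theta_n^2), \tag{3.9}$$

$$E^\theta g(\xi)=\Gamma'(\theta)+o(\sigma^2\theta_n),\qquad E^\theta(\xi-\lambda)=o(\sigma\theta_n\sqrt\lambda). \tag{3.10}$$

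Moreover $E^\theta g^2(\xi)=O(\sigma^2)$ and $E^\theta(\xi-\lambda)^2=O(\lambda)$.

**Proof.** Under (A), $\pi_\lambda(x)^{1-\beta}\le\lambda^2e^{-x}$ for all large $x$. Under (B), Chernoff's bound gives $P\{c(\xi)\ge y\}\le2e^{-y}$. With (3.1), we obtain for every fixed $j$

$$E\big[e^{\beta c(\xi)}+(1+|z(\xi)|)^j;\ \xi\notin T\big]\le C\sigma^2e^{-c_1B_n}. \tag{3.11}$$

Suppose $\theta_n\to0$ and take $B_n=\log^2\theta_n$. Then (3.11) is $O(\sigma^2\theta_n^3)$, and $\theta_n\max_T|g|\to0$. Taylor expansion on $T$ gives

$$Z(\theta)=1+\tfrac12\sigma^2\theta^2+o(\sigma^2\theta_n^2),\qquad E[ge^{\theta g};T]=\sigma^2\theta+o(\sigma^2\theta_n).$$

These agree with $\Gamma$ and $\Gamma'$ to the required order. The variable $U=(\xi-\lambda)/\sqrt\lambda$ is orthogonal to $1$ and to $g(\xi)$. By the Cauchy–Schwarz inequality,

$$E[Ue^{\theta g};T]=-E[U(1+\theta g);T^c]+o(\theta_n)E|Ug|=o(\sigma\theta_n).$$

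The second moment bounds hold because the tilted density is bounded.

Suppose now that $\lim\theta_n>0$, so that (B) holds. Let $V$ be standard normal and $i,j\le2$. For fixed $B$, relation (3.3) gives

$$E[g^iU^je^{\theta g};|U|\le B]\to E[(V^2-1)^iV^je^{\theta(V^2-1)};|V|\le B]$$

uniformly in $0\le\theta\le\beta/2$. As $B\to\infty$, the right side converges uniformly to the untruncated expectation, because $\beta<1$. Since $Ee^{\theta(V^2-1)}=e^{\Gamma(\theta)}$, it is enough to let $B_n\to\infty$ slowly. □

**Proof of Theorem 2.1.** Put $t'=(1-\delta)t$ for the upper bound on the probability, and $t'=(1+\delta)t$ for the lower bound. In each case let $L=J(t')$ and $\theta_n=G'(G^{-1}(2L))$. We may assume that $\theta_n$ converges. Under (A) its limit is zero, because $t\ll\sigma n\asymp N\sigma^2$. From (3.8) and $y^2/(2+2y)\le H(y)\le y$ we get

$$L\to\infty,\qquad L=O(t)=o(n),\qquad N\sigma^2\theta_n^2=O(L),\qquad\sigma\sqrt{NL}=O(t). \tag{3.12}$$

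*Upper bound.* Fix $\beta\in(0,1)$ and an integer $M>2/\delta$. Divide the cells into $M$ blocks whose sizes differ by at most one, and let $A_1,\dots,A_M$ be the complements of the blocks. Since $\sum_i\sum_{m\in A_i}g(\eta_m)=(M-1)R_n$, inequality (3.4) gives

$$P_0\{R_n\ge t\}\le CM^{3/2}\max_iP\Big\{\sum_{m\in A_i}g(\xi_m)\ge(1-1/M)t\Big\}. \tag{3.13}$$

Fix $A=A_i$ and set

$$X=\sum_{m\in A}g(\xi_m)\mathbf 1\{\xi_m\in T\},\qquad Y=\sum_{m\in A}c(\xi_m)\mathbf 1\{\xi_m\notin T\}.$$

We claim that $G(X^+)+Y\ge L$ on the event in (3.13). We may suppose $Y<L$. Let $s$ be the gain of the family of those $\xi_m$, $m\in A$, that lie outside $T$. Under (A), $X+s\ge t'$ directly. Under (B), relations (3.1) and (3.3) give $g\le h+o(c)$ outside $T$, so $X+s\ge(1-1/M)t-o(L)\ge t'$. With $s'=\min(s^+,t')$ we have $Y\ge K(s')$ and $X^+\ge t'-s'$. The claim now follows from (2.1).

Hence, for some $j\in\{0,\dots,M-1\}$,

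$$G(X^+)\ge jL/M,\qquad Y\ge(M-1-j)L/M.$$

Let $\vartheta_j=G'(G^{-1}(jL/M))\le\theta_n$. By Legendre duality,

$$\vartheta_jX+Y\ge N\Gamma(\vartheta_j)+(1-1/M)L.$$

On the other hand, (3.9), (3.12) and the convexity of $\Gamma$ give

$$Ee^{\beta(\vartheta_jX+Y)}=\big(Z(\beta\vartheta_j)+E[e^{\beta c(\xi)};\xi\notin T]\big)^{|A|}\le e^{\beta N\Gamma(\vartheta_j)+o(L)}.$$

Markov's inequality and a union bound over $j$ yield

$$P_0\{R_n\ge t\}\le\exp\{-\beta(1-1/M)L+o(L)\}.$$

Choosing $\beta$ close to $1$ proves the first inequality of the theorem.

*Lower bound.* Choose $t_1,t_2\ge0$ with $t_1+t_2=t'$ and $G(t_1)+K(t_2)\le(1+o(1))L$. Under (B) we may assume $t_1=O(N)$. Indeed, if $t_1/N\to\infty$, then $K(t_1)\le t_1/2\sim G(t_1)$ by Lemma 2.2(i), and by subadditivity the pair $(0,t')$ can be used instead.

Fix a small $\gamma>0$. We use three groups of cells. The first two are treated in the Poisson model, and the third restores the total $n$.

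*Step 1: exceptional cells.* We construct an event $\mathcal E_1$ that depends on $\ell=o(N)$ cells and satisfies

$$P(\mathcal E_1)\ge e^{-(1+\gamma)K(t_2)-o(L)}.$$

On this event we shall have

$$\sum_{j\le\ell}g(\xi_j)\ge t_2-o(t),\qquad\sum_{j\le\ell}|\xi_j-\lambda|=o(\sqrt{nL}). \tag{3.14}$$

Take a family $x_1,\dots,x_\ell$ with gain at least $t_2$ and cost at most $K(t_2)+1$. Under (A), let $\mathcal E_1=\{\xi_j=x_j,\ j\le\ell\}$. Then $\ell\le\sum x_j\le CL$ by (3.1), and all the requirements follow from (3.12).

Under (B), fix a small $\gamma'>0$. Replace the points with $|x_j/\lambda-1|<\gamma'$ by copies of $\lambda(1+\gamma')$ and at most one point of $[\lambda,\lambda(1+\gamma')]$, keeping the gain unchanged. Since $\phi/\phi_0\to1$ at $1$, the cost grows by at most the factor $1+\gamma$ if $\gamma'$ is small enough. Now all points but at most one have cost at least $c_1\lambda$. Thus $\ell\le1+CL/\lambda$, which is both $o(N)$ and $o(L)$.

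Let $W_j=[x_j,x_j+2\sqrt{x_j}]$ if $x_j\ge\lambda$, and $W_j=[x_j-2\sqrt{x_j},x_j]$ otherwise. Put $\mathcal E_1=\{\xi_j\in W_j,\ j\le\ell\}$. On this event $h(\xi_j)\ge h(x_j)$. We have $\pi_{x_j}(W_j)\ge c_1$: for large $x_j$ this follows from the central limit theorem, and for bounded $x_j$ from $\lfloor x_j\rfloor\in W_j$. Comparing the two Poisson laws gives

$$\pi_\lambda(W_j)\ge c_1\exp\{-c(x_j)-2\sqrt{x_j}\,|\log(x_j/\lambda)|\},$$

where the last term is zero if $x_j=0$.

If $|x_j/\lambda-1|\ge\gamma'$, then

$$\sqrt{x_j}\,|\log(x_j/\lambda)|\le Cc(x_j)/\sqrt\lambda,\qquad |x_j-\lambda|+2\sqrt{x_j}\le Cc(x_j).$$

For the one remaining point, these two quantities are $O(\sqrt L)$ and $O(\sqrt{\lambda L})$. This proves the bound on $P(\mathcal E_1)$. It also shows that $\sum|\xi_j-\lambda|=O(L+\sqrt{\lambda L})$ on $\mathcal E_1$. Together with (3.3), (3.12) and $\ell=o(L)$, this gives (3.14).

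*Step 2: the bulk.* Reserve a set $\mathcal R$ of $\lceil\gamma N\rceil$ further cells. Let $\mathcal B$ consist of all the remaining cells, so that $|\mathcal B|\sim(1-\gamma)N$. Put $\theta=\beta G'(t_1)\le\beta\theta_n$. Then $N\Gamma'(\theta)$ equals $\beta t_1$ under (A), and $\beta t_1/(1+(1-\beta)t_1/N)$ under (B). Fix $\beta$ so close to $1$ that $N\Gamma'(\theta)\ge(1-\gamma)t_1$.

Give the cells of $\mathcal B$ the tilted law of Proposition 3.2, independently. By (3.10), (3.12) and Chebyshev's inequality, there is an event $\mathcal E_2$ of tilted probability at least $1/2$ on which all these cells lie in $T$ and

$$\sum_{\mathcal B}g(\xi_m)=|\mathcal B|\Gamma'(\theta)+o(\sigma\sqrt{NL}),\qquad\sum_{\mathcal B}(\xi_m-\lambda)=o(\sqrt{nL}), \tag{3.15}$$

with deterministic error bounds. Undoing the tilt gives

$$P(\mathcal E_2)\ge\exp\{-|\mathcal B|(\theta\Gamma'(\theta)-\Gamma(\theta))-o(L)\}\ge e^{-G(t_1)-o(L)}.$$

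The last step holds because $\theta\Gamma'(\theta)-\Gamma(\theta)$ increases from $0$ and equals $G(t_1)/N$ at $G'(t_1)$.

*Step 3: the reserved cells.* On $\mathcal E_1\cap\mathcal E_2$, the total displacement $D=\sum_{m\notin\mathcal R}(\xi_m-\lambda)$ is $o(\sqrt{nL})=o(n)$. By (3.5), the corresponding multinomial event has probability at least $e^{-(1+\gamma)L-o(L)}$.

Condition on any outcome of this event. The reserved cells then form a uniform multinomial vector with cell mean $\lambda(1+y)$, where $y=-D/(\lambda|\mathcal R|)$. Thus $ny^2=o(L)$ and $y\to0$. The Poisson mean in (3.7) is nonnegative, and $\sigma^2(N+ny^2)=o(t^2)$. By (3.6), the conditional probability that $\sum_{\mathcal R}g(\eta_m)\ge-\gamma t$ tends to one uniformly. When this happens, (3.14) and (3.15) give

$$R_n\ge(1-\gamma)^2t_1+t_2-\gamma t-o(t)\ge t,$$

provided that $\gamma$ is small compared with $\delta$. This proves the second inequality of the theorem.

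For regular $h$, Lemmas 2.1 and 2.2(i), together with

$$H((1+\delta)y)\le(1+\delta)^2H(y), \tag{3.16}$$

show that $J(t')\sim J(t)$ whenever $t'\sim t$. Letting $\delta\to0$ slowly completes the proof. □

**Proposition 3.3.** Let $h$ be regular. Let $k,k'\to\infty$, $\varepsilon'\sim\varepsilon\to0$ and $k\varepsilon/\sqrt{N(k)}\to\infty$.

(i) If $k'\sim k$, then $L_h(k',\varepsilon')\sim L_h(k,\varepsilon)$.

(ii) If $\liminf k'/k>1$, then $\liminf L_h(k',\varepsilon)/L_h(k,\varepsilon)>1$.

**Proof.** First let $k'/k\to x\in[1,\infty)$.

Under (A), put $w=x^{2-q}$. Passing from $(k,\varepsilon)$ to $(k',\varepsilon')$ multiplies both $t_h$ and $G(t_h)$ by $w+o(1)$. If $h$ has index $p$, it multiplies $K(t_h)$ by $w^{1/p}+o(1)$. Lemma 2.1 gives both assertions.

Under (B) we have $q\le1$. By (3.16) and Lemma 2.2(i), changing $N,\lambda,\varepsilon$ by factors $1+o(1)$ changes (2.3) by a factor $1+o(1)$. This proves (i), and for (ii) it lets us use the parameters $x^qN$ and $x^{1-q}\lambda$ at sample size $k'$. By convexity of $H$, the first term of (2.3) is multiplied by at least $x$. The second is multiplied by at least $x^{1-q}$ if $q<1$, and by at least a constant $A'>1$ if $q=1$.

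If $k'/k\to\infty$, join $k$ to $k'$ by a chain of integers whose consecutive ratios lie in $[2,4]$. Since $k/\sqrt{N(k)}$ has positive index, the hypotheses hold along the whole chain. Eventually $L_h$ does not decrease at any link, for otherwise the offending links would contradict the case already proved. The first link gives the strict inequality. □

**Proof of Theorem 2.2.** Consider $\psi$-tests of size $\alpha$ at sample sizes $k\to\infty$ with $k\varepsilon_n/\sqrt{N(k)}\to\infty$. Let $t=t_\psi(k,\varepsilon_n)$. By Proposition 2.1, $R_k/t\to1$ in probability under $P_{n,k}$, and $t$ lies in the range of Theorem 2.1.

If the power stays away from $0$, the critical value for $R_k$ is at most $(1+o(1))t$. If the power stays away from $1$, it is at least $(1-o(1))t$. Theorem 2.1 and the monotonicity of $J$ then give, respectively,

$$-\log\alpha\le L_\psi^+(k),\qquad-\log\alpha\ge L_\psi^-(k). \tag{3.17}$$

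The same argument for $h$ at $k=n$ gives the two bounds in (i) that involve $h$. In particular $\alpha_n\to0$.

Suppose that $k_n=\infty$ for infinitely many $n$. By (3.8), for each such $n$ we can choose $k\ge n$ at which the $\psi$-test has less than the required power and $L_\psi(k,\varepsilon_n/2)\ge4|\log\alpha_n|$. Then $k\varepsilon_n/\sqrt{N(k)}\to\infty$, again by (3.8). This contradicts the second bound in (3.17) with $\delta=1/2$.

If $k_n$ were bounded along a subsequence, the power at $k_n$ would be $O(\alpha_n)$. Hence $k_n\to\infty$.

Suppose next that $k_n\varepsilon_n/\sqrt{N(k_n)}$ is bounded along a subsequence. By Proposition 2.1, $R_{k_n}=O_p(\sigma\sqrt N)$ under the alternative, where $\sigma$ and $N$ refer to sample size $k_n$. Choose $y_n\to\infty$ with $y_n^2=o(|\log\alpha_n|)$ and $y_n=o(k_n/\sqrt N)$. By Theorem 2.1 and (3.8),

$$P_0\{R_{k_n}\ge y_n\sigma\sqrt N\}\ge e^{-Cy_n^2}>\alpha_n.$$

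The critical value is therefore at least $y_n\sigma\sqrt N$, and the power tends to zero. This is a contradiction.

We may thus apply the first bound in (3.17) at $k_n$ and the second at $k_n-1$. This proves (i).

For regular kernels, let $\delta\to0$ slowly and use Proposition 3.3(i) to obtain (2.4). If $k_n^*$ also satisfies (2.4), then $k_n^*\varepsilon_n/\sqrt{N(k_n^*)}\to\infty$ by (3.8). Proposition 3.3(ii) then excludes every subsequential limit of $k_n^*/k_n$ other than $1$. The same proposition shows that $f(x)\ge1$ implies $\limsup k_n/n\le x$, and that $f(x)<1$ implies $\liminf k_n/n\ge x$. The formula for $e(h,\psi)$ follows. □

**Proof of Theorem 2.3.** Put $w=x^{2-q}$. Lemma 2.1 gives

$$L_\psi(\lfloor xn\rfloor,\varepsilon_n)\sim wG_\psi\,\Theta_{p'}\big(w^{1/p'-1}K_\psi/G_\psi\big),\qquad L_h(n,\varepsilon_n)\sim G_h\,\Theta_p(K_h/G_h),$$

where the factor $\Theta$ is omitted for a light kernel. Also $G_\psi/G_h\to\rho_\psi^2/\rho_h^2$. For $0<b<\infty$, the function

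$$w\,\Theta_{p'}(bw^{1/p'-1})=\min_v\{w(1-v)^2+b(wv)^{1/p'}\}$$

increases continuously and strictly from $0$ to $\infty$. For $b=\infty$ it equals $w$. Theorem 2.2 now gives (i) and (ii).

In case (iii), the relation $\Theta_p(b)\sim b$ gives $f(x)=w^{1/p'}\lim K_\psi/K_h$. Since $t_h\asymp t_\psi\to\infty$, Lemma 2.1 shows that $K_h/K_\psi$ tends to $0$ if $p>p'$ and to $\infty$ if $p<p'$. □

**Proof of Theorem 2.4.** Taking $v=0$ in (2.3) shows that $\tau\le1$. Since $\omega_0(y)=y$ and $H'\le1$, we have $L_\Lambda(n,\varepsilon_n)=NH(a_n)/2$. Hence

$$f(x)=\frac1\tau\lim\frac{x^qH(a_nx^{1-q})}{H(a_n)},$$

which gives the equations for $e$.

For a PDS, $\tau$ is the limit of

$$\frac1{H(a_n)}\min_{0\le v\le1}\Big\{H((1-v)a_n)+\frac{a_n}{s_n}\omega_d(vs_n)\Big\}. \tag{3.18}$$

By convexity of $H$, this expression equals $1$ whenever $\omega_d(y)\ge ya_n/(1+a_n)$ on $[0,s_n]$. By Lemma 2.2, that covers the last two cases of (i). If $s=0$, use $\omega_d(y)\sim y$ as $y\to0$, together with $H((1-v)a_n)+va_n\ge H(a_n)$.

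The first part of (ii) follows by continuity. If $a=\infty$, then (3.18) tends to $\min_v\{1-v+\omega_d(vs)/s\}$. This equals $\omega_d(s)/s$, because $\omega_d$ is subadditive and $\omega_d(y)\le y$.

For $d>0$, Lemma 2.2(ii) gives

$$\omega_d(y)\sim\frac2{1+d}\Big(\frac{d(1+d)y}2\Big)^{1/(1+d)}\log y,\qquad y\to\infty. \tag{3.19}$$

If $a>0$, then $b=0$, and taking $v=1$ shows that $\tau=0$. If $a=0$, then $H((1-v)a_n)\sim(1-v)^2H(a_n)$ uniformly in $v$, and relation (3.20) below proves (iii).

In case (iv), $\omega_d(vs_n)/s_n\to(1+d)v$ uniformly. For $a<\infty$, the limiting minimum is attained at $(1-v)a=(1+d)/|d|$, which gives the stated value. For $a=\infty$, it is attained at $v=1$. □

**Proof of Corollary 2.1.** Put $Q=N^2/n$ and $s_n=N\varepsilon_n$. Then $\lambda\varepsilon_n=s_n/Q$ and, in case (i), $\kappa=\lim s_n^3/(Q\log Q)^2$.

(i) If $\lambda_0<\infty$, then $s_n\to\infty$. In that case, and in the dense case with $a=0$ and $s=\infty$, Lemma 2.1 and (3.19) give for the chi-square statistic

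$$K(t_h)\sim\tfrac12\lambda\sqrt{s_n}\log s_n,\qquad G(t_h)\sim\frac{\lambda s_n^2}{4Q}.$$

Their ratio is asymptotic to $2Qs_n^{-3/2}\log s_n$. This expression decreases in $s_n$ for large $s_n$, so it tends to $4/(3\sqrt\kappa)$ for every $\kappa\in[0,\infty]$. Theorems 2.3 and 2.4 give the formula.

Two dense cases remain. If $s<\infty$, then $\kappa=0$ and $\tau=1$. If $a>0$, then $\kappa=\infty$ and $\tau=0$. Both agree with the formula. The threshold $\kappa=3/2$ follows from (2.2).

(ii) Here either $s=0$ or $a=\infty$. Apply Theorem 2.4 with $\omega_1(s)=\phi_0(1+\sqrt s)$. □

**Proof of Lemma 2.1.** If $h$ is light, (3.2) gives $g(x)\le Cc(x)$ for $x\ge1$, so that $K(s)\ge s/C$. Since $G'(t)\to0$, the infimum in (2.1) is eventually attained at $s=0$.

Let $h$ have index $p$. Then $u\to\infty$ and $h(u)\sim t$. Also $g(x)\sim h(x)$ as $x\to\infty$, uniformly in $\lambda$. Using the single point $\lceil(1+\delta)u\rceil$ and letting $\delta\to0$, we get $K(t)\le(1+o(1))u\log(u/\lambda)$.

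For the converse, a family that contains a point $x\ge u$ costs at least $c(u)$. It is therefore enough to show that

$$\max_{1\le x\le u}\frac{g(x)}{c(x)}\le(1+o(1))\frac{h(u)}{c(u)}.$$

Fix $0<\delta<(p-1)/2$ and a large $x_0$. For $x_0\le x\le u$, Potter's bound (Bingham et al., 1987, Theorem 1.5.6) and (3.2) give

$$g(x)\le(1+\delta)h(u)(x/u)^{p-\delta},\qquad c(u)/c(x)\le(1+\delta)(u/x)^{1+\delta}.$$

In this range, then, $g(x)/c(x)\le(1+\delta)^2h(u)/c(u)$. For $x<x_0$, relation (3.2) gives

$$\frac{g(x)}{c(x)}\le\frac C{\log(e+1/\lambda)}\le\frac{Cu\log u}{c(u)}=o\Big(\frac{h(u)}{c(u)}\Big).$$

Thus $K(t)\sim u\log(u/\lambda)$. Consequently $K(vt)/K(t)\to v^{1/p}$ for each $v\in(0,1]$.

For any nondecreasing $K$ with this property and $K(0)=0$, and any positive sequence $G_n$, we have

$$\inf_{0\le v\le1}\{G_n(1-v)^2+K(vt)\}\sim\inf_{0\le v\le1}\{G_n(1-v)^2+K(t)v^{1/p}\}. \tag{3.20}$$

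Indeed, fix $v_0>0$. On $[v_0,1]$, the ratio of the two expressions tends to one uniformly, by monotonicity. On $[0,v_0]$, both infima lie between $G_n(1-v_0)^2$ and $G_n$. Letting $v_0\to0$ gives (3.20), and the choice $G_n=G(t)$ proves the lemma. □

**Proof of Lemma 2.2.** (i) Monotonicity and subadditivity follow from the definition. Families of many points close to $1$ give $\omega(s)\le s$.

Take a family $v_j=1+u_j$. Replacing each positive $u_j$ by $(1+\delta)u_j$ multiplies its gain by at least $1+\delta$ and its cost by at most $(1+\delta)^2$. The total gain $s_-$ of the points with $u_j<0$ is at most $C$ times their cost, because $\phi\le C\phi_0$ on $[0,1]$. A further gain $\delta s_-$ can be obtained at cost at most $2\delta s_-$. This proves $\omega((1+\delta)s)\le(1+C\delta)\omega(s)$.

Replacing every $u_j$ by $(1-\delta)u_j$ multiplies the cost by at most $1-\delta$. For $u>0$, convexity gives

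$$\phi(1+u)-\phi(1+(1-\delta)u)\le\delta\phi(1+2u)\le C\delta\phi(1+u).$$

On $[-1,0]$, the function $\phi(1+u)/u^2$ is positive and continuous. So for small $\delta$, depending only on $A$ and $\phi$, the gain is multiplied by at least $1/A$. Hence $\omega(s)\le(1-\delta)\omega(As)$.

(ii) and (iii). We have

$$\frac{\phi_d'(v)}{\phi_0'(v)}=\int_0^1(v^d)^y\,\mathrm dy.$$

On the side of $1$ where $v^d\ge1$, the cost $\phi_0$ is therefore a concave function $\tilde\omega$ of the gain $\phi_d$, with slope at most $1$. On the other side, the cost is at least the gain. Points on that other side can thus be replaced by points on the first side, with the same total gain and no greater cost.

If $d>0$, the function $\tilde\omega$ is defined on $[0,\infty)$ and is subadditive, so a single point is optimal.

If $d<0$, it is defined on $[0,2/(1+d)]$ and equals $2$ at the right end. By concavity, two gains in the interior of this interval can be moved apart, keeping their sum, until one of them reaches an end. This does not increase the cost. Repeating the operation leaves at most one interior gain, which proves the formula. The final bounds follow from $(1+d)y\le\tilde\omega(y)\le2$. □

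## Conclusion

For regular kernels, and in particular for all PDS with $d>-1$, relation (2.4) determines the required sample size up to a factor $1+o(1)$ throughout the range (1.1)–(1.2). This includes all the ranges of alternatives listed as open by Mirakhmedov (2022a).

*Sparse and very sparse models.* A light kernel has the Gaussian exponent in the whole range. A kernel of index $p>1$ keeps that exponent up to the threshold (2.2), after which one overloaded cell contributes to the level. For the chi-square test, the threshold is $\varepsilon_n\sim(3/2)^{1/3}(n\lambda)^{-1/3}\log^{2/3}(N^2/n)$.

*Dense models.* The log-likelihood ratio test is optimal among tests of type (B). A PDS with $d>0$ loses efficiency through one overloaded cell, and its efficiency can vanish. A PDS with $d<0$ loses efficiency through empty or depleted cells.

The results do not cover kernels of faster than polynomial growth, dense-model kernels outside (B), or alternatives for which $\max_m|Np_m-1|$ does not tend to zero.
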